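# Leaving the Channel In: An Exponential Speedup from Fading in Zero-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-point zero-order federated learning algorithm (2P-ZOFL) of Mhanna and Assaad, each device uploads two scalars per round and the server does not undo the wireless fading. Existing analyses bound the harm this causes. We ask whether the fading channel can be better than a perfect one, and show that it can be exponentially better.

We consider a fixed number of smooth non-convex losses on $\mathbb R^d$ with a common minimizer. Their average may have arbitrary traps in an annulus around it. If one device's loss is gradient dominated, or more generally if some time-varying weighting of the devices leads to the minimizer, then the unmodified algorithm converges to the global minimizer almost surely. With coherence time $\tau$, it needs $O\big((d+\tau)(e^{O(d/\tau)}+\log\frac1\varepsilon)\big)$ expected rounds. For $\tau=d$ this is $O(d\log\frac1\varepsilon)$. Over a perfect channel every server needs $\Omega(2^d)$ rounds, even with two devices and exact derivatives of the average loss. We also prove that the factor $e^{\Theta(d/\tau)}$ is optimal among servers that are linear in the replies, that a nonlinear server avoids it, and that no server avoids an exponential dependence on the number of distinct losses.

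**Keywords:** Federated learning, zero-order, fading, global convergence, lower bounds.

## 1 Introduction

Federated learning (FL) minimizes an average of losses held by different devices. Over a wireless uplink the devices can transmit simultaneously, and the server receives the sum of their signals weighted by random fading coefficients. The usual design goal is to cancel these weights. Exact averaging is then the benchmark for every scheme.

Mhanna and Assaad (2024) take another route. In their zero-order (ZO) algorithm, every device sends a pilot and a loss difference, and the server uses both received sums as they are. They prove convergence to stationarity for non-convex objectives, and faster rates when the average loss is strongly convex or gradient dominated. Keeping the fading saves the cost of estimating it. This suggests a further question: with the same devices sending the same scalars, can the fading make learning *faster* than exact averaging?

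It can. While the channel stays constant, 2P-ZOFL descends a random signed mixture of the local losses. A trap of the average need not be a trap of the mixture, whereas a common minimizer is stationary for every mixture. We quantify this effect and determine how long the channel must stay constant for the algorithm to profit from it.

### 1.1 Related Work

**Learning Without Channel Knowledge.** Recent noncoherent schemes construct unbiased aggregates and account for fading as an estimation error (Chen and Bozorgasl, 2026; Wen et al., 2026). Ayli et al. (2026) obtain an $O(1/\sqrt K)$ stationarity bound, up to a noise floor, for encrypted ZO learning. These guarantees seek to match exact aggregation.

**Useful Disturbances.** Receiver noise can help an iterate leave saddle points (Zhang et al., 2022). Noise that vanishes at the optimum can produce global convergence (Wojtowytsch, 2023). A server can generate additive noise itself, however, and minimizing a function that is strongly convex only outside a ball takes exponentially many queries (Ma et al., 2019). Closer to our mechanism are opportunistic beamforming, which waits for a favorable channel (Viswanath et al., 2002), and random loss weighting in multi-task learning (Lin et al., 2022). We know of no earlier separation in round complexity between a fading and a perfect aggregation channel in favor of the former.

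**Memory.** In strongly convex problems, temporal dependence slows convergence (Chandak et al., 2026). For two-point ZO methods with mixing time $\tau$, the cost scales with $d+\tau$ (Prokhorov et al., 2026). In contrast, reusing a batch can help a network learn features (Dandi et al., 2024). Channel memory plays a similar role here.

### 1.2 Contribution

Table 1 summarizes the results. The first two rows answer our question: two faded scalars per round can be exponentially more useful than the exact gradient of the objective. The lower bound in the first row covers restarts, annealing and injected noise, so none of these explains the gain. The second row is a global linear convergence theorem for objectives with spurious local minima, for which the earlier analyses give only stationarity.

**Table 1:** Rounds needed to reach a fixed neighborhood of the global minimizer. The number $N$ of devices is fixed except in the last row.

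| Channel | Server | Rounds | Result |
|---|---|---|---|
| Perfect | any, with exact derivatives | $\Omega(2^d)$ | Theorem 7 |
| Fading | 2P-ZOFL | $O(d+\tau)\,e^{O(d/\tau)}$ | Theorem 5 |
| Fading | any linear server | $e^{\Omega(d/\tau)}$ | Theorem 8 |
| Fading | a nonlinear server | $O(d+\tau)$ | Theorem 10 |
| Fading | any | $2^{\Omega(\min\{N,d\})}/N$ | Theorem 11 |

The comparison is a worst-case one, and it holds the devices' behavior fixed. A system that can poll devices individually, or have them imitate the fading, also escapes the first row. We work throughout in the noise-free environment of Mhanna and Assaad (2024).

## 2 Federated Learning Framework

Device $i\in\{1,\dots,N\}$ can evaluate a loss $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1N\sum_iF_i$. For $u\in\mathbb R^N$ we write $F_u=\sum_iu_iF_i$.

The first assumption is that of Mhanna and Assaad (2024), with the smoothness constant scaled to one.

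**Assumption 1** *Each $F_i$ is twice continuously differentiable with $\|\nabla^2F_i\|\le1$. The function $F$ has a minimizer $\theta^*$ with $\nabla F_i(\theta^*)=0$ for all $i$.*

The second constrains $F$ only near $\theta^*$ and far from it.

**Assumption 2** *There are $\kappa\in(0,1]$ and $0<r<R$ such that*
$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\kappa\|\theta-\theta^*\|^2$$
*whenever $\|\theta-\theta^*\|\le r$ or $\|\theta-\theta^*\|\ge R$.*

Let $\mathcal U=\{u\in\mathbb R^N:\|u\|_1\le1,\ \sum_iu_i\ge0\}$. A *curriculum* is a measurable map $t\mapsto u(t)\in\mathcal U$. Its path solves $\dot\phi=-\nabla F_{u(t)}(\phi)$. The *uniform curriculum* $u_i\equiv1/N$ gives the gradient flow of $F$.

**Assumption 3** *From every point within distance $R$ of $\theta^*$, the path of some curriculum comes within distance $r$ of $\theta^*$ by time $T$.*

Neither the server nor the devices need to know these curricula.

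**Example 1** *Suppose one loss $F_i$ has $\theta^*$ as its only minimizer and is $\kappa$-gradient dominated, meaning $\|\nabla F_i\|^2\ge2\kappa(F_i-F_i(\theta^*))$. Its gradient flow reduces the gap by a factor $e^{-2\kappa t}$. The gap is at least $\frac\kappa2\|\theta-\theta^*\|^2$ (Karimi et al., 2016). Hence Assumption 3 holds with $T=\kappa^{-1}\log\frac{R}{r\sqrt\kappa}$.*

## 3 The 2P-ZOFL Algorithm over a Channel with Memory

We use block fading. The vector $h_k\sim\mathcal N(0,I_N)$ of channel coefficients is constant during blocks of $\tau$ rounds and independent across blocks. Nobody observes it. For $\tau=1$ the channel of each round is independent of the past, as in the original analysis.

In round $k$ all devices send the pilot $1$, and the server receives $s_k=\frac1N\sum_ih_{i,k}$. It broadcasts two points $\theta_k\pm e_k$ and receives the reply
$$y_k=\frac1N\sum_ih_{i,k}\big[F_i(\theta_k+e_k)-F_i(\theta_k-e_k)\big].\tag{1}$$
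The 2P-ZOFL algorithm draws $\omega_k$ uniformly from $\{\pm d^{-1/2}\}^d$ and sets
$$e_k=\gamma_ks_k\omega_k,\qquad\theta_{k+1}=\theta_k-\alpha_ky_k\omega_k.\tag{2}$$
We keep the effective step size $\eta=2\alpha_k\gamma_k/(dN)$ constant.

### 3.1 The Estimator as a Random Mixture

**Lemma 4** *Let $w_k=s_kh_k$. Under Assumption 1,*
$$\theta_{k+1}=\theta_k-\eta\big(d\,\omega_k\omega_k^\top\nabla F_{w_k}(\theta_k)+b_k\big),\qquad\|b_k\|\le d\gamma_k\|w_k\|_1^{3/2}.\tag{3}$$
*Moreover, $\mathbb Ew_{i,k}=1/N$, and $\inf_{u\in\mathcal U}\mathbb P(\|w_k-u\|_1\le\epsilon)>0$ for every $\epsilon>0$.*

Proof: See Appendix A.1.

The channel thus follows the uniform curriculum on average, and imitates any other with positive probability.

### 3.2 Competing Servers

A general server chooses $\theta_k$ and $e_k$ from its observations and its own randomness. It *finds* $\theta^*$ in $K$ rounds if one of the $3K$ points $\theta_k,\theta_k\pm e_k$ with $k<K$ is within distance $r$ of $\theta^*$.

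A server is *linear* if
$$\theta_k=p_k+\sum_{l<k}y_l\,p_{k,l},$$
where the vectors $e_k,p_k,p_{k,l}$ depend only on the pilots and the server's randomness. This includes 2P-ZOFL with arbitrary step sizes and perturbations. It also includes variants with momentum, fixed preconditioners, or division by the pilot.

Over the *perfect channel* we have $h_{i,k}=1$. There we also give the server the value and all derivatives of $F$ at its three points.

## 4 Convergence Analysis

In the upper bounds, constants depend only on $(N,\kappa,r,R,T)$, and never on $d$ or $\tau$. In the lower bounds they are absolute.

### 4.1 Global Convergence over the Fading Channel

**Theorem 5** *Under Assumptions 1–3 there are $c_0,C>0$ with the following property. Let $0<\eta\le c_0/(d+\tau)$ and $0<\gamma_k\le c_0e^{-\kappa\eta k}/d$. Then, from any $\theta_0$, 2P-ZOFL satisfies*
$$\|\theta_k-\theta^*\|^2\le\big(1+\|\theta_0-\theta^*\|^2\big)\,e^{Z-\kappa\eta k/8}\quad\text{for all }k,$$
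*where $Z\ge0$ is a random variable with $\mathbb EZ\le e^{C/(\eta\tau)}$.*

Proof: See Appendix A.

Outside the annulus of Assumption 2, the logarithm of the error has negative drift. Inside it, the channel imitates a successful curriculum with probability $e^{-O(1/(\eta\tau))}$. Passing from a control to an event of positive probability is the idea behind support theorems (Stroock and Varadhan, 1972; Bakhtin and Hurth, 2012). Here the event concerns only $N$ coefficients per block, so the dimension enters only through the step size.

The theorem gives almost sure linear convergence to the global minimizer. For $\eta=c_0/(d+\tau)$, the expected number of rounds after which the error stays below $\varepsilon\le1$ is at most
$$C(d+\tau)\Big(e^{Cd/\tau}+\log\frac{1+\|\theta_0-\theta^*\|}{\varepsilon}\Big).\tag{4}$$

Giving each loss to $m$ devices instead of one only replaces $\gamma_k$ by $\gamma_k/\sqrt m$ at fixed $\eta$, because sums of Gaussian coefficients are Gaussian. So (4) also holds for arbitrarily large networks made of $N$ equal groups.

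### 4.2 Lower Bound over a Perfect Channel

All our lower bounds use one construction.

**Lemma 6** *There are absolute constants $\lambda,\kappa,T>0$ for which the following holds. Let $v,z_1,\dots,z_N$ be unit vectors with $z_i\perp v$ and $\sum_iz_i=0$. Let the tube $\mathcal T_i$ consist of the points at distance less than $1/2$ from the unit circle of $\operatorname{span}(z_i,v)$. Then there are smooth $\kappa$-gradient dominated losses $F_i$, each with unique minimizer $\theta^*=v$, such that:*

- *Assumptions 1–3 hold with $r=1/4$ and $R=3$;*
- *$F_i(\theta)=\frac\lambda2\|\theta-z_i\|^2$ in a neighborhood of every point outside $\mathcal T_i$.*

Proof: See Appendix B.1.

The *two-device instance* takes a uniformly random orthonormal pair $(z,v)$ in $\mathbb R^d$, with $d\ge3$, and sets $z_1=z$ and $z_2=-z$.

**Theorem 7** *On the two-device instance over the perfect channel, any server finds $\theta^*$ in $K$ rounds with probability at most $12K\,2^{-d}$.*

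Proof: See Appendix B.2.

Each device's gradient points to a hidden passage leading to $\theta^*$, and exact averaging cancels the two hints. On the same instance with $\tau=d$, 2P-ZOFL started at the origin reaches accuracy $\varepsilon\le1/2$ in $O(d\log\frac1\varepsilon)$ expected rounds.

### 4.3 Lower Bound with a Short Coherence Time

No tuning removes the exponential factor in (4).

**Theorem 8** *On the two-device instance over the fading channel, any linear server finds $\theta^*$ in $K$ rounds with probability at most $CKe^{-cd/\tau}$.*

For $\tau\le d$, the best linear server therefore needs polynomially many rounds exactly when $\tau=\Omega(d/\log d)$, and 2P-ZOFL attains this threshold. Each block contributes a matrix of rank at most $\tau$ with a random sign. The next lemma shows that such contributions rarely add up to something resembling the identity, whatever their number and size.

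**Lemma 9** *Let $M_1,\dots,M_J\in\mathbb R^{d\times d}$ have rank at most $\tau$, and put $M(g)=\sum_jg_jM_j$. Let $g\sim\mathcal N(0,I_J)$, and let $z$ be an independent uniform unit vector. Then*
$$\mathbb P\big(\|M(g)z\|\le2,\ |\langle M(g)z,z\rangle|\ge\tfrac14\big)\le Ce^{-cd/\tau}.$$

Proof: See Appendix C for both statements.

### 4.4 Convergence with a Nonlinear Server

Fading beats the perfect channel even when $\tau=1$, provided the server squares the replies.

**Theorem 10** *Let Assumptions 1–3 hold, and let a point $\theta_0$ with $\|\theta_0-\theta^*\|\le R$ be given. Over the fading channel, some server finds $\theta^*$ in $C(d+\tau)$ rounds with probability at least $0.9$.*

Proof: See Appendix D.

### 4.5 Lower Bound with Many Distinct Losses

The constants in Theorems 5 and 10 must grow at least exponentially with $N$. A Gaussian channel reveals the losses only up to a rotation of the device coordinates.

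**Theorem 11** *Let $m$ be even with $2\le m\le\min\{N-1,d/2\}$. There is a random instance of Lemma 6 on which, for every $\tau$, any server over the fading channel finds $\theta^*$ in $K$ rounds with probability at most $24KN\,2^{-m}$.*

Proof: See Appendix B.3.

## 5 Conclusion

Exact averaging is not the best possible channel for devices that report loss differences. It erases their disagreement, which can carry the information needed to reach the global minimizer. Uncompensated fading preserves enough of that information, and 2P-ZOFL uses it efficiently once the coherence time is comparable to the dimension. Our constants are large, and we have not optimized them. Receiver noise and other fading models remain to be studied.

## Appendix A. Global Convergence

### A.1 Proof of Lemma 4

Assumption 1 gives
$$|F_i(\theta+e)-F_i(\theta-e)-2\langle\nabla F_i(\theta),e\rangle|\le\|e\|^2.$$
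Substituting in (1) and (2) yields (3) with $\|b_k\|\le\frac12d\gamma_k|s_k|\|w_k\|_1$. Since $\sum_iw_{i,k}=Ns_k^2$, we have $|s_k|\le\|w_k\|_1^{1/2}$. Also $\mathbb E[s_kh_{i,k}]=1/N$.

Any $u$ with positive sum is the value of $w_k$ at $h_k=u/(N^{-1}\sum_iu_i)^{1/2}$. So the support of $w_k$ contains $\mathcal U$. Covering $\mathcal U$ by finitely many balls of radius $\epsilon/2$ proves the last claim. ∎

### A.2 Tracking a Curriculum

Take $c_0\le1$ and define
$$x_k=\theta_k-\theta^*,\quad\delta_k=\sqrt{c_0}\,e^{-\kappa\eta k},\quad D_k=\|x_k\|^2+\delta_k^2,\quad H_k=1+\|w_k\|_1^2.$$
Then $\|\nabla F_{w_k}(\theta_k)\|\le H_k\|x_k\|$ and $\|b_k\|\le\sqrt{c_0}H_k\delta_k$.

For a fixed vector $p$, the vector $d\omega_k\omega_k^\top p$ has mean $p$ and second moment $d\|p\|^2$. Expanding the square in (3) and using $\eta d\le1$ gives
$$\mathbb E[D_{k+1}\mid\text{entire channel},\ \omega_0,\dots,\omega_{k-1}]\le(1+5\eta H_k^2)D_k.\tag{5}$$

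**Lemma 12** *Start at any round, relabeled $0$, and condition on the past and on the entire channel. Suppose $\eta\sum_{k<m}H_k^2\le A$. Let $\phi$ be the path of a curriculum $u$ from $\theta_0$, and set*
$$\Delta=\max_{l\le m}\Big\|\eta\sum_{k<l}w_k-\int_0^{\eta l}u\Big\|_1.$$
*Then $\|\theta_m-\phi(\eta m)\|_{L^2}\le C_A(\Delta+\sqrt{c_0})\sqrt{D_0}$, where $C_A$ depends only on $A$.*

*Proof.* We have $\eta m\le A$, and (5) gives $\mathbb ED_k\le e^{5A}D_0$ for $k\le m$. Both $\|\phi-\theta^*\|$ and $\|\dot\phi\|$ are at most $e^A\|x_0\|$ on $[0,\eta m]$.

Let $\phi_k=\phi(\eta k)$, and let $u_k$ be the average of $u$ over $[\eta k,\eta(k+1)]$. Up to a discretization error of norm at most $C_A\eta\|x_0\|$, the difference $\phi_l-\theta_l$ equals
$$\begin{aligned}&\eta\sum_{k<l}\big[\nabla F_{w_k}(\theta_k)-\nabla F_{w_k}(\phi_k)\big]+\eta\sum_{k<l}\nabla F_{w_k-u_k}(\phi_k)\\&\qquad+\eta\sum_{k<l}(d\omega_k\omega_k^\top-I)\nabla F_{w_k}(\theta_k)+\eta\sum_{k<l}b_k.\end{aligned}$$
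We bound the four terms in order.

- The first has $L^2$ norm at most $\eta\sum_{k<l}H_k\|\theta_k-\phi_k\|_{L^2}$.
- By summation by parts, the second has norm at most $\Delta\big(\max_k\|\phi_k-\theta^*\|+\sum_k\|\phi_{k+1}-\phi_k\|\big)\le C_A\Delta\|x_0\|$.
- The third is a martingale with second moment at most $\eta d\,Ae^{5A}D_0\le c_0Ae^{5A}D_0$.
- The fourth has norm at most $A\sqrt{c_0D_0}$.

The discrete Grönwall inequality, with $\eta\sum_kH_k\le A$, completes the proof. ∎

### A.3 Drift Outside the Annulus

Divide time into windows of $n=\tau\lceil1/(\eta\tau)\rceil$ rounds, so that $1\le\eta n\le2$. Let $\mathcal F_j$ be the history before round $jn$. The channel from that round onward is independent of $\mathcal F_j$. Define
$$G_j=\eta\sum_{k=jn}^{(j+1)n-1}H_k^2,\qquad Y_j=\max_{jn\le k\le(j+1)n}\log\frac{D_k}{D_{jn}},\qquad X_j=\max\Big\{-\kappa,\log\frac{D_{(j+1)n}}{D_{jn}}\Big\}.$$
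By (5) and the maximal inequality for nonnegative supermartingales, $\mathbb P(Y_j>5G_j+t\mid\mathcal F_j)\le e^{-t}$. Minkowski's inequality bounds the fourth moment of $G_j$. Since $-\kappa\le X_j\le Y_j$,
$$\mathbb E[Y_j^4+X_j^4\mid\mathcal F_j]\le C,\tag{6}$$
where $C$ depends only on $N$.

Call window $j$ *critical* if $r\le\|x_{jn}\|\le e^2R$. From the start of a noncritical window, the path of the uniform curriculum stays in the region of Assumption 2 up to time $2$. Therefore
$$\|\phi(\eta n)-\theta^*\|^2+\delta_{(j+1)n}^2\le e^{-2\kappa}D_{jn}.$$
For this curriculum, the maximum defining $\Delta$ is attained at a block boundary. The blocks contribute independent centered terms, so Doob's inequality gives $\mathbb E\Delta^2\le C(\eta\tau)^2n/\tau\le Cc_0$.

Given $\epsilon>0$, choose $A$ with $\mathbb P(G_j>A)\le\epsilon$. For small enough $c_0$, Lemma 12 and Markov's inequality show that, with conditional probability at least $1-2\epsilon$, the tracking error is at most $(e^{-\kappa/2}-e^{-\kappa})\sqrt{D_{jn}}$. On this event $X_j=-\kappa$. By (6), the complement adds at most $C\sqrt\epsilon$ to the mean. Fixing $\epsilon$ small gives
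$$\mathbb E[X_j\mid\mathcal F_j]\le-\tfrac34\kappa+C\,\mathbf 1\{j\text{ is critical}\}.\tag{7}$$

Let $S_J=\sum_{j<J}(X_j-\mathbb E[X_j\mid\mathcal F_j])$ and $S^*=\sup_{J\ge0}(S_J-\kappa J/4)$. Burkholder's inequality and (6) give $\mathbb E\max_{J\le m}S_J^4\le Cm^2$. Splitting into $J\le a$ and the ranges $2^ia<J\le2^{i+1}a$ yields
$$\mathbb P(S^*\ge a)\le C/a^2\qquad(a\ge1).\tag{8}$$
The same bound holds conditionally when the sums start at a later window.

Fix $a\ge1$, independently of $c_0$, so that the right side of (8) is at most $1/2$. Put $\varrho=re^{-a/2}$. If $D_{jn}\le\varrho^2$, then with conditional probability at least $1/2$ no window from $j$ onward is critical. Indeed, when the restarted $S^*$ is below $a$, induction with (7) keeps $D$ below $r^2$ at the start of every later window.

### A.4 Crossing the Annulus

Consider a critical window. Follow the uniform curriculum until the distance to $\theta^*$ is at most $R$. Then follow a curriculum from Assumption 3 until it is at most $r$, and return to the uniform one. The resulting path is within $\varrho/2$ of $\theta^*$ at all times $t\ge J_0=\lceil T+(3+a)/\kappa\rceil$.

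The next $J_0$ windows contain at most $2J_0/(\eta\tau)$ blocks. For $\epsilon'\in(0,1]$, let $\mathcal E$ be the event that in each of these blocks, $w_k$ is within $\ell_1$ distance $\epsilon'$ of the curriculum's average over the block. These averages lie in $\mathcal U$. By Lemma 4, $\mathcal E$ has conditional probability at least $p^{2J_0/(\eta\tau)}$, where $p=p(N,\epsilon')>0$.

On $\mathcal E$ we have $H_k\le5$ and $\Delta\le2J_0\epsilon'+3c_0$. Apply Lemma 12 with $A=50J_0$ and $D_0\le e^4R^2+1$. For small enough $\epsilon'$ and $c_0$, the tracking error is at most $\varrho/4$ with probability at least $1/2$, and $\delta_k\le\varrho/4$. In that case $D\le\varrho^2$ after these $J_0$ windows.

Combine this with Appendix A.3. With conditional probability at least $\pi=\frac14p^{2J_0/(\eta\tau)}$, no critical window occurs after these $J_0$ windows. Otherwise we repeat the argument at the next one. The total number $\Lambda$ of critical windows thus satisfies $\mathbb E\Lambda\le J_0/\pi$.

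### A.5 Proof of Theorem 5

Let $Y^*=\sup_J(Y_J-\kappa J/4)$. By (6), $\mathbb EY^*\le\sum_J\mathbb E(Y_J-\kappa J/4)^+\le C$. By (8), $\mathbb ES^*\le C$. For $k$ in window $J$, inequality (7) gives
$$\log\frac{D_k}{D_0}\le S_J-\tfrac34\kappa J+C\Lambda+Y_J\le S^*+Y^*+C\Lambda-\tfrac14\kappa J.$$
We have $J\ge\eta k/2-1$ and $D_0\le1+\|x_0\|^2$. The theorem follows with $Z=S^*+Y^*+C\Lambda+\kappa/4$. ∎

## Appendix B. Hard Instances

### B.1 Proof of Lemma 6

Let $P_i$ be the projection on $\operatorname{span}(z_i,v)$. The squared distance to the unit circle of this plane is
$$q_i(\theta)=\|\theta\|^2-2\|P_i\theta\|+1.$$
Let $O_i(\varphi)$ rotate the plane by the angle $\varphi$ and fix its orthogonal complement, oriented so that $O_i(\pi/2)v=z_i$. Fix a smooth function $\psi$ equal to $\pi/2$ on $[0,1/16]$ and to $0$ on $[1/5,\infty)$. Define
$$\Phi_i(\theta)=O_i\big(\psi(q_i(\theta))\big)\theta,\qquad F_i(\theta)=\frac\lambda2\|\Phi_i(\theta)-z_i\|^2.$$

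The rotations preserve $q_i$. Hence $\Phi_i$ is a diffeomorphism, and its inverse is obtained by replacing $\psi$ with $-\psi$. It is the identity near every point outside $\mathcal T_i$. On $\mathcal T_i$ we have $\|\theta\|<3/2$ and $\|P_i\theta\|>1/2$. So the operator norms of $D\Phi_i$, $D^2\Phi_i$ and $D(\Phi_i^{-1})$ are bounded by an absolute constant $C$.

A small absolute $\lambda$ therefore gives $\|\nabla^2F_i\|\le1$. Moreover,
$$\|\nabla F_i\|^2=\lambda^2\|D\Phi_i^\top(\Phi_i-z_i)\|^2\ge2\lambda C^{-2}F_i,$$
and $F_i$ vanishes only at $v$. This proves gradient domination, and Example 1 gives Assumption 3.

If $\|\theta-v\|\le1/4$, every $F_i$ equals $\frac\lambda2\|\theta-v\|^2$. If $\|\theta-v\|\ge3$, then $\theta$ is outside all tubes, so $\nabla F(\theta)=\lambda\theta$, and $\langle\theta,\theta-v\rangle\ge\frac23\|\theta-v\|^2$. Assumption 2 follows. ∎

### B.2 Proof of Theorem 7

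The *decoy run* of a server uses the same randomness and channel as the real run, but the losses $\frac\lambda2\|\theta-z_i\|^2$. The two runs agree until one of the server's points enters a tube. The tubes contain the ball of radius $1/4$ around $v$. In all three lower bounds, it therefore suffices to bound the probability that one of the $3K$ points of the decoy run lies in a tube.

A point of $\mathcal T_i$ is nonzero and satisfies $\|P_i\theta\|^2\ge\frac34\|\theta\|^2$. For a fixed unit vector $e\in\mathbb R^m$, $m\ge3$, and the projection $P$ on a uniformly random plane, $\|Pe\|^2$ has the $\mathrm{Beta}(1,\frac{m-2}2)$ law. Thus, also for $m=2$,
$$\mathbb P\big(\|Pe\|^2\ge\tfrac34\big)=2^{2-m}.\tag{9}$$

Over the perfect channel, the decoy run sees only $\frac\lambda2(\|\theta\|^2+1)$. Its points are independent of $(z,v)$. The two tubes coincide, so a union bound gives $3K\,2^{2-d}$. ∎

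### B.3 Proof of Theorem 11

Fix orthogonal subspaces $V_1,V_2\subset\mathbb R^d$ of dimension $m$. In $V_1$ take the unit vectors
$$\sqrt{2/m}\,\big(\cos(2\pi ij/N),\ \sin(2\pi ij/N)\big)_{j=1}^{m/2},\qquad i=1,\dots,N,$$
and apply a common uniformly random rotation to obtain the $z_i$. Since $m<N$, we have $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=\frac NmI_{V_1}$. Let $v$ be an independent uniform unit vector in $V_2$.

The decoy observations depend on the instance and the channel only through the pairs $(\sum_ih_{i,k},\sum_ih_{i,k}z_i)$. Given the instance, these are jointly centered Gaussian, with a covariance that does not depend on the instance. The decoy points are therefore independent of the instance.

If a point lies in $\mathcal T_i$, then either its component in $V_1$ is nonzero and has squared cosine at least $3/4$ with $z_i$, or the same holds for its component in $V_2$ and $v$. By (9), each alternative has probability at most $2^{2-m}$. Summing over $3K$ points and $N$ tubes proves the bound. ∎

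## Appendix C. Linear Servers

### C.1 Proof of Theorem 8

In the decoy run,
$$y_k=\lambda\big\langle e_k,\ (h_{1,k}+h_{2,k})\theta_k-(h_{1,k}-h_{2,k})z\big\rangle.$$
Condition on all pilots and on the server's randomness. The values $g_j$ of $(h_{1,k}-h_{2,k})/\sqrt2$ in the successive blocks remain independent standard Gaussians.

The recursion is now affine, with fixed coefficients, in the inputs $g_j\langle e_k,z\rangle$, where $k$ belongs to block $j$. Each decoy point consequently has the form
$$\theta=a+\sum_jg_jM_jz,\qquad M_j=\sum_{k\text{ in block }j}a_ke_k^\top,$$
with fixed vectors $a$ and $a_k$. Each $M_j$ has rank at most $\tau$.

If $\theta$ is in the tube, then $\|\theta\|\le3/2$ and $\langle\theta,z\rangle^2+\langle\theta,v\rangle^2\ge1/4$. Given $(z,\theta)$, the vector $v$ is uniform on the unit sphere of $z^\perp$. Outside an event of probability $Ce^{-cd}$, membership in the tube thus implies $|\langle\theta,v\rangle|\le0.3$, and hence $|\langle\theta,z\rangle|\ge0.4$.

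Let $Q$ be the projection on $a^\perp$. Outside another event of probability $Ce^{-cd}$, we have $\|(I-Q)z\|\le0.1$. Then $Q\theta=\sum_jg_jQM_jz$ has norm at most $2$, and $|\langle Q\theta,z\rangle|\ge1/4$. Apply Lemma 9 to the matrices $QM_j$ and sum over the $3K$ points. ∎

### C.2 Proof of Lemma 9

Besides the Hanson–Wright inequality (Vershynin, 2018), we use three known facts.

- **(F1)** If a matrix is within squared Frobenius distance $\beta$ of a matrix of rank at most $k$, then projecting it on the span of some $2k$ or fewer of its columns leaves squared error at most $2\beta$ (Guruswami and Sinop, 2012).
- **(F2)** Under the standard Gaussian measure, $\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le e^{-\operatorname{dist}(\mathcal A,\mathcal B)^2/4}$ (Maurey, 1991).
- **(F3)** A finite sum $\sum_jf_j$ in a Euclidean space is within $n^{-1/2}\sum_j\|f_j\|$ of a linear combination of at most $n$ of its terms. This is Maurey's empirical method (Vershynin, 2018).

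We will choose small absolute constants, first $\delta$ and then $\epsilon$. The constants written $C$ depend on neither. Put $q=\lfloor\epsilon d/\tau\rfloor$. We may assume that $q$, and hence $d$, is large.

Suppose the probability in the lemma is at least $4e^{-q}$. Write $z=\xi/\|\xi\|$ with $\xi\sim\mathcal N(0,I_d)$. Independently of $(g,z)$, we have $d/2\le\|\xi\|^2\le2d$ with probability at least $1/2$. So the event
$$\mathcal E=\big\{\|M(g)\xi\|^2\le8d,\ |\xi^\top M(g)\xi|\ge d/8\big\}$$
has probability at least $2e^{-q}$. We derive a contradiction in three steps.

**Step 1: compressing the matrices.** We claim that there are orthogonal projections $Q,Q'$ of corank at most $Cq\tau$ with
$$\sum_j\|QM_jQ'\|_F^2\le Cd.\tag{10}$$
This is a Gaussian counterpart of structure theorems for spaces of low-rank matrices (Flanders, 1962) and for biased trilinear forms (Cohen and Moshkovitz, 2021).

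For a real or complex matrix $A$, put $\sigma(A)=\operatorname{tr}\big[AA^*(I+AA^*)^{-1}\big]$. Comparing singular values gives
$$\sigma(A)\le\min_X\big(\operatorname{rank}X+\|A-X\|_F^2\big)\le2\sigma(A).$$
Hence $\sigma(A+A')\le4\sigma(A)+4\sigma(A')$.

Let $A_j=\sqrt{q/d}\,M_j$ and $A(g)=\sum_jg_jA_j$. Let $\nu$ be the law of $(g,\xi)$ reweighted by $e^{-\|A(g)\xi\|^2/2}$. Its normalizing constant is at least $e^{-4q}\,\mathbb P(\mathcal E)\ge e^{-5q}$. Jensen's inequality gives
$$\mathbb E_\nu\|A(g)\xi\|^2\le2\log\mathbb E_\nu e^{\|A(g)\xi\|^2/2}\le10q.$$

Both conditional laws under $\nu$ are centered Gaussians. Given $g$, the conditional mean of $\|A(g)\xi\|^2$ is $\sigma(A(g))$. Given $\xi$, the covariance of $g$ is $\Sigma_\xi=(I+Y^\top Y)^{-1}$, where $Y$ has columns $A_j\xi$, and the conditional mean of $\|A(g)\xi\|^2$ is $\operatorname{tr}(I-\Sigma_\xi)$. Some $\Sigma=\Sigma_\xi$ therefore satisfies
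$$\operatorname{tr}(I-\Sigma)+\mathbb E_{g\sim\mathcal N(0,\Sigma)}\,\sigma(A(g))\le20q.$$

Put $B_l=\sum_j(\Sigma^{1/2})_{jl}A_j$ and $B=\sum_l\zeta_lB_l$, where the $\zeta_l$ are independent standard complex Gaussians. Splitting $B$ into real and imaginary parts gives $\mathbb E\sigma(B)\le160q$.

Let $U=(I+BB^*)^{-1}$, $V=(I+B^*B)^{-1}$ and $\Psi=\log\det(I+BB^*)$. The Wirtinger derivatives of $\Psi$ in $\zeta_l$ are
$$\partial_l\Psi=\operatorname{tr}(UB_lB^*),\qquad\bar\partial_l\partial_l\Psi=\operatorname{tr}(UB_lVB_l^*).$$
Both are bounded. Gaussian integration by parts, $\mathbb E[\bar\partial_lf]=\mathbb E[\zeta_lf]$, yields
$$\mathbb E\sum_l\operatorname{tr}(UB_lVB_l^*)=\mathbb E\sum_l\zeta_l\,\partial_l\Psi=\mathbb E\sigma(B).$$
Fix $\zeta$ with $\sum_l\operatorname{tr}(UB_lVB_l^*)+\sigma(B)\le320q$.

We have $\operatorname{tr}(I-U)=\operatorname{tr}(I-V)=\sigma(B)$. So each of $U$, $V$ and $\Sigma$ has at most $Cq$ eigenvalues below $1/2$. Annihilating the real and imaginary parts of the corresponding eigenvectors gives real orthogonal projections
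$$P\preceq2U,\qquad Q'\preceq2V,\qquad\Pi\preceq2\Sigma,$$
all of corank at most $Cq$.

Let $W$ be the matrix with columns $\operatorname{vec}(PM_jQ')$. Then
$$\|W\Pi\|_F^2\le2\|W\Sigma^{1/2}\|_F^2=\frac{2d}q\sum_l\|PB_lQ'\|_F^2\le Cd,$$
and $W(I-\Pi)$ has rank at most $Cq$. By (F1), some $Cq$ or fewer of the matrices $PM_jQ'$ span a space that approximates the whole family with total squared error at most $Cd$. Let $Q$ be the projection on the part of the range of $P$ orthogonal to the ranges of the selected matrices. It annihilates that space and has corank at most $Cq\tau$. This proves (10).

**Step 2: a short vector with a large trace.** Let $\mathcal A$ be the closed set of those $g$ for which $M(g)=X+E$ with
$$\operatorname{rank}X\le\delta d,\qquad\|E\|_F^2\le16d,\qquad\operatorname{tr}E\ge d/16.$$
We show that $\mathbb P(\mathcal E\mid g)\le Ce^{-c_\delta d}$ whenever $g\notin\mathcal A\cup(-\mathcal A)$.

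Write $M=M(g)$. Let $P_0$ be the projection on its leading $k=\lfloor\delta d\rfloor$ left singular vectors. Put $E=(I-P_0)M$ and $\mu=k\|E\|^2+\|E\|_F^2$.

Suppose first that $\mu\ge16d$. Lowering the leading $k$ singular values to $\|E\|$ bounds $\|M\xi\|^2$ below by a weighted sum of independent squared Gaussians. This sum has mean $\mu$, and its weights are at most $\mu/k$. By Hanson–Wright, $\mathbb P(\|M\xi\|^2\le8d)\le2e^{-ck}$.

Suppose instead that $\mu<16d$. Then $\|E\|_F^2\le16d$ and $\|E\|^2\le32/\delta$. The condition on $g$ forces $|\operatorname{tr}E|<d/16$. By Hanson–Wright, outside an event of probability $Ce^{-c_\delta d}$,
$$|\xi^\top E\xi|<3d/32\qquad\text{and}\qquad\|P_0\xi\|^2\le2\delta d.$$
If also $\|M\xi\|^2\le8d$, then $|\xi^\top P_0M\xi|\le4\sqrt\delta\,d\le d/32$ for small $\delta$. So $\mathcal E$ fails, as required.

For small $\epsilon$ and large $d$ we have $Ce^{-c_\delta d}\le e^{-q}$. Hence $\mathbb P(\mathcal A)=\mathbb P(-\mathcal A)\ge e^{-q}/2$. By (F2), there are $g,g'\in\mathcal A$ whose sum $t$ satisfies $\|t\|^2\le Cq$. Adding their decompositions gives
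$$M(t)=X+E,\quad\operatorname{rank}X\le2\delta d,\quad\|E\|_F\le8\sqrt d,\quad\operatorname{tr}E\ge d/8.\tag{11}$$

**Step 3: the contradiction.** By (10) and Cauchy–Schwarz, $\sum_j|t_j|\,\|QM_jQ'\|_F\le C\sqrt{qd}$. Apply (F3) with $n$ a large multiple of $q$. It places $QM(t)Q'$ within Frobenius distance $\sqrt d/32$ of a matrix of rank at most $Cq\tau$. The matrix $M(t)-QM(t)Q'$ also has rank at most $Cq\tau$. Therefore
$$M(t)=X'+E',\qquad\operatorname{rank}X'\le C\epsilon d,\qquad\|E'\|_F\le\sqrt d/32.$$
By (11), the matrix $E-E'=X'-X$ has rank at most $(2\delta+C\epsilon)d$ and Frobenius norm at most $9\sqrt d$. Since $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_F$ for every square matrix $A$,
$$\frac d8\le\operatorname{tr}E\le\frac d{32}+9d\sqrt{2\delta+C\epsilon}.$$
This is false for small $\delta$ and $\epsilon$. ∎

## Appendix D. A Nonlinear Server

Take a curriculum from Assumption 3 starting at $\theta_0$, and switch to the uniform one once its path is within distance $r$ of $\theta^*$. At time $T'=T+1/\kappa$, the path is within $r/2$ of $\theta^*$. Until then it stays within $Re^{T'}$ of $\theta^*$. Put $R'=Re^{T'}+1$.

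**Estimating the span of the gradients.** Let $\|\theta-\theta^*\|\le R'$. For $m\ge d$ rounds forming whole blocks, the server queries $\theta\pm\gamma\zeta_k$ with independent $\zeta_k\sim\mathcal N(0,I_d)$. It forms a truncated spectral estimator, as in phase retrieval (Chen and Candès, 2017):
$$\hat\Gamma=\frac1{2m}\sum_k\min\Big\{\Big(\frac{Ny_k}{2\gamma}\Big)^2,B\Big\}\,(\zeta_k\zeta_k^\top-I).$$
We compare it with $\Gamma=\sum_i\nabla F_i(\theta)\nabla F_i(\theta)^\top$. Write $p_k=\nabla F_{h_k}(\theta)$. There are four errors, each measured in expected operator norm.

1. Replacing $Ny_k/(2\gamma)$ by $\langle\zeta_k,p_k\rangle$ changes it by at most $\gamma\|h_k\|_1\|\zeta_k\|^2$. The map $t\mapsto\min\{t^2,B\}$ is Lipschitz, so the effect on $\hat\Gamma$ vanishes as $\gamma\to0$, uniformly over the losses.
2. Given the channel, the summands are independent, and their quadratic forms at unit vectors have subexponential norm at most $CB$. Bernstein's inequality on a $1/4$-net of the sphere bounds the deviation from the conditional mean by $CB\sqrt{d/m}$.
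3. After the replacement in item 1, the conditional mean without truncation is $\frac1m\sum_kp_kp_k^\top$. Since $t^2-\min\{t^2,B\}\le t^4/B$, truncation contributes at most $C/B$.
4. The matrix $\frac1m\sum_kp_kp_k^\top$ is an average over $m/\tau$ independent blocks and has mean $\Gamma$. Its error is at most $C\sqrt{\tau/m}$.

Given $\epsilon>0$, choose $B$, then $m\le C_\epsilon(d+\tau)$, then $\gamma$, so that $\|\hat\Gamma-\Gamma\|\le\epsilon^2/2$ with probability at least $1-\epsilon$.

Let $\mathcal V(\theta)$ be the span of the leading $\min\{N,d\}$ eigenvectors of $\hat\Gamma$. Since $\Gamma$ has rank at most $N$, on this event every unit vector $e\perp\mathcal V(\theta)$ satisfies $e^\top\Gamma e\le\epsilon^2$. So $\nabla F_u(\theta)$ is within $\epsilon$ of $\mathcal V(\theta)$ for all $u\in\mathcal U$.

**Searching over curricula.** The server builds a tree of depth $n$ rooted at $\theta_0$ and queries all its nodes. The children of $\theta$ are the points $\theta-(T'/n)p$, where $p$ ranges over an $\epsilon$-net of the ball of radius $R'$ in $\mathcal V(\theta)$.

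Follow the branch that, at each level, takes the $p$ closest to $\nabla F_{\bar u}(\theta)$, where $\bar u$ is the curriculum's average over the corresponding time interval. As long as the estimates along this branch are accurate, it is an Euler scheme with velocity error at most $2\epsilon$. By Grönwall's inequality it stays within $C(\epsilon+1/n)$ of the path.

Choose $n$, and then $\epsilon\le1/(10n)$, so that this distance is at most $\min\{1,r/2\}$. With probability at least $0.9$, all $n$ estimates are accurate, the branch stays within $R'$ of $\theta^*$, and it ends within $r$ of $\theta^*$. The size of the tree is bounded independently of $d$ and $\tau$, which proves Theorem 10. ∎
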